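# Worst-case last-iterate rates of two over-relaxed approximate proximal point algorithms for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** An approximate proximal step for a monotone variational inequality can be corrected along a forward-backward direction (Algorithm I) or an extra-gradient direction (Algorithm II), with the same step length. Algorithm II has the better one-step guarantee and has been recommended with a relaxation factor $\gamma$ close to 2. We ask how accurate the proximal step must be for the last iterate of each algorithm to converge nearly as fast as in the exact method. For a fixed proximal parameter, $\gamma\in[1,2)$ and a relative tolerance $\nu\in(0,1/2]$, we determine both last-iterate exponents up to absolute constant factors. The worst case is taken over all solvable continuous monotone problems in all dimensions.

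As $\gamma\to2$, the critical tolerance has order $2-\gamma$ for Algorithm I but $(2-\gamma)^{3/2}$ for Algorithm II. Between these scales, the exponent of Algorithm I tends to $1/2$ and that of Algorithm II tends to 0. The slow examples use the ordinary explicit predictor. Their dimension and Lipschitz constant depend on the number of iterations.

**Key words:** Projection and contraction methods, Approximate proximal point algorithm, Monotone variational inequality, Over-relaxation, Last-iterate convergence

## INTRODUCTION

Let $\Omega\subset\mathbb R^n$ be closed and convex, and let $F:\Omega\to\mathbb R^n$ be continuous and monotone. We consider the problem of finding $u^*\in\Omega$ with

$$F(u^*)\cdot(u-u^*)\ge0,\quad\forall u\in\Omega,\tag{1}$$

and assume that it has a solution. Fix $\beta>0$. Given $u^k\in\Omega$, an approximate step of the proximal point algorithm (PPA) (Rockafellar, 1976) produces a predictor $v^k$ and an error $\xi^k$ with

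$$v^k=P_\Omega[u^k-\beta F(v^k)+\xi^k],\qquad\|\xi^k\|\le\nu\|u^k-v^k\|.\tag{2}$$

The choice $\xi^k=0$ gives the exact proximal point. The choice $\xi^k=\beta[F(v^k)-F(u^k)]$ gives the *explicit predictor* $v^k=P_\Omega[u^k-\beta F(u^k)]$. Put

$$e^k=u^k-v^k,\qquad d^k=e^k+\xi^k,\qquad\alpha_k=\gamma\,\frac{e^k\cdot d^k}{\|d^k\|^2},\tag{3}$$

with $\alpha_k=\gamma$ if $e^k=0$. Tao (2007) compared the corrections

$$\text{(I)}\ \ u^{k+1}=P_\Omega[u^k-\alpha_kd^k],\qquad\text{(II)}\ \ u^{k+1}=P_\Omega[u^k-\alpha_k\beta F(v^k)].\tag{4}$$

That paper shows that the guaranteed decrease of $\|u^k-u^*\|^2$ is at least as large for Algorithm II as for Algorithm I, and recommends taking $\gamma$ close to 2. The test in Eq.(2) is the one checked in its implementation, and it implies the more general criterion of its analysis. Related comparisons, also favouring the second direction, appear in (He *et al.*, 2004; 2009).

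We ask how small $\nu$ must be, as $\gamma\to2$, for the *last iterate* of each algorithm to converge nearly as fast as that of the exact PPA. Let $p_{\rm I}(\gamma,\nu)$ be the supremum of the numbers $p$ for which

$$\|u^N-v^N\|\le{\rm const}(\gamma,\nu,p)\,N^{-p}\|u^0-u^*\|,\quad\forall N\ge1,\tag{5}$$

holds for every run of Algorithm I on every problem in every dimension. Define $p_{\rm II}$ in the same way. The left side is a standard residual. If $J$ is the exact proximal map, then $v^N=J(u^N+\xi^N)$, so $\|u^N-Ju^N\|$ lies between $(1-\nu)\|e^N\|$ and $(1+\nu)\|e^N\|$.

The exact PPA has exponent $1/2$ (Brézis and Lions, 1978; Gu and Yang, 2020). So does the extra-gradient method for Lipschitz operators (Gorbunov *et al.*, 2022; Cai *et al.*, 2022), and Shen and Kılınç-Karzan (2026) treated adaptive steps and locally Lipschitz operators. For projection and contraction methods, ergodic rates are known (Cai *et al.*, 2014), as are nonergodic rates for linear problems (Chen *et al.*, 2017). For relative-error methods of the type introduced by Solodov and Svaiter (1999), there are best-iterate and ergodic rates (Monteiro and Svaiter, 2010) and linear rates under metric subregularity (Marcavillaca and Roldán, 2026). We know of no published result that gives even $p_{\rm I}>0$ or $p_{\rm II}>0$.

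Throughout, $1\le\gamma<2$, $0<\nu\le1/2$ and $\varepsilon=2-\gamma$. Define

$$X_{\rm I}=\frac\nu\varepsilon,\qquad Y=\frac{\min\{\nu,\varepsilon\}}{\varepsilon^{3/2}},\qquad X_{\rm II}=\max\{X_{\rm I},Y\}.\tag{6}$$

We will prove that, with an absolute constant $C$,

$$\frac1{2+10X_{\rm I}}\le p_{\rm I}\le\min\Big\{\frac12,\frac2{X_{\rm I}}\Big\},\qquad\frac1{2+CX_{\rm II}}\le p_{\rm II}\le\min\Big\{\frac12,\frac8{X_{\rm II}}\Big\}.\tag{7}$$

For instance, if $\nu=\varepsilon^{5/4}$ and $\gamma\to2$, then $p_{\rm I}\to1/2$ and $p_{\rm II}\to0$. This reverses the one-step ranking by the widest possible margin.

Section 2 compares the iterates with a continuous trajectory. Sections 3 and 4 study the correcting projection in Algorithms I and II. Section 5 gives the main result, and Section 6 constructs the examples behind the upper bounds in Eq.(7).

Replacing $F$ by $\beta F$, we take $\beta=1$. Runs are infinite, since a finite run can be continued with exact predictors. We write $R=\|u^0-u^*\|$. The letter $C$ denotes absolute constants, and $C'$ denotes constants depending only on $\gamma$ and $\nu$.

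## PRELIMINARIES

Let $\mathcal N_\Omega$ be the normal cone of $\Omega$. Eq.(2) says that $d^k\in F(v^k)+\mathcal N_\Omega(v^k)$. Put $c=\varepsilon/\gamma$ and

$$\begin{gathered}a^k=\alpha_kd^k,\quad b^k=2e^k-a^k,\quad r^k=u^{k+1}-(u^k-a^k),\quad\rho^k=r^k/\alpha_k,\\ s^k=(u^k-u^{k+1})/\alpha_k=d^k-\rho^k,\qquad\Phi_k=c\|a^k\|^2+\|r^k\|^2,\\ B_k(y)=d^k\cdot(v^k-y)+\rho^k\cdot(y-u^{k+1}).\end{gathered}\tag{8}$$

The number $\Phi_k$ is the guaranteed progress in (Tao, 2007). We often drop the index $k$ and write $u^+$ for $u^{k+1}$. Part (c) below is the usual basic inequality for these methods (Tao, 2007; Cai *et al.*, 2014).

**Lemma 1** For both algorithms the following hold.

(a) We have $1/2\le\alpha\le4$ and $|\alpha-\gamma|\le4\nu$. The norms of $e,d,a$ agree up to absolute factors, and those of $b,r,\rho,s$ are at most $C\|d\|$.

(b) We have $a\cdot b=c\|a\|^2$, $\|b-\varepsilon d\|\le8\nu\|d\|$ and $\|b\|\le cK\|a\|$, where
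$$K=\Big(1+\frac{4\nu^2}{\varepsilon^2(1-\nu^2)}\Big)^{1/2}\le1+\tfrac52X_{\rm I}.$$

(c) For all $y\in\Omega$,
$$\min\{B_k(y),\ d^k\cdot(v^k-y)\}\ge F(v^k)\cdot(v^k-y),\tag{9}$$
$$2\alpha_kB_k(y)=\|u^k-y\|^2-\|u^{k+1}-y\|^2-\Phi_k.\tag{10}$$

**Proof** We begin with (b). By Eq.(3), $e=a/\gamma+e_\perp$ with $e_\perp\perp a$. The angle between $e$ and $d$ has sine at most $\nu$, so $\|e_\perp\|\le\nu(1-\nu^2)^{-1/2}\|a\|/\gamma$. Since $b=ca+2e_\perp$, the first and third assertions follow. Next, $\|\xi\|\le2\nu\|d\|$, so $|\alpha-\gamma|=\gamma|\xi\cdot d|/\|d\|^2\le4\nu$. The second assertion now follows from $b-\varepsilon d=-2\xi-(\alpha-\gamma)d$.

For (c), the bound on $d\cdot(v-y)$ restates $d-F(v)\in\mathcal N_\Omega(v)$. In Algorithm I we have $-r\in\mathcal N_\Omega(u^+)$, so $B(y)\ge d\cdot(v-y)$. In Algorithm II we have $s-F(v)\in\mathcal N_\Omega(u^+)$, so
$$B(y)=s\cdot(u^+-y)+d\cdot(v-u^+)\ge F(v)\cdot(v-y).$$
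Expanding the squares gives Eq.(10):
$$\|u-y\|^2-\|u^+-y\|^2-2\alpha B(y)=\|a-r\|^2+2a\cdot(e-a+r)=a\cdot b+\|r\|^2.$$

For (a), we have $\|e\|/2\le\|d\|\le3\|e\|/2$ and $\alpha\le\gamma+4\nu\le4$. The inequality $\|d-e\|\le\|e\|$ gives $\alpha\ge\gamma/2$. Finally, $B(v)\ge0$ reads $r\cdot(a-e-r)\ge0$, so $\|r\|\le\|a-e\|$. ∎

Taking $y=u^*$ in (c) and using monotonicity, we obtain

$$\sum_{k\ge0}\Phi_k\le R^2.\tag{11}$$

We now interpolate the iterates. Let $t_k=\sum_{i<k}\alpha_i$. On the $k$th step $[t_k,t_{k+1})$, put $u(t)=u^k-(t-t_k)s^k$ and $B_t=B_k$, and let $v,u^+,d,b,r,\rho,s$ take their $k$th values. Define
$$m(t)=2u(t)-u^k-u^{k+1},\qquad q(t)=2[u(t)-v]=b+r+m(t),\qquad\Psi(t)=\Phi_k/\alpha_k+s\cdot m(t).$$
Then $\|m\|\le C\|d\|$. Over the $k$th step, $m$ has integral 0 and $\Psi$ has integral $\Phi_k$. Eq.(10) becomes

$$2B_t(y)=2s\cdot[u(t)-y]-\Psi(t).\tag{12}$$

The operator $\mathcal A=F+\mathcal N_\Omega$ is maximal monotone (Rockafellar, 1970). Hence, whenever $d\in\mathcal A(v)$, there is a Lipschitz curve $y(t)$ in $\Omega$, starting at $v$ and defined for all later times, with $-\dot y\in\mathcal A(y)$ and $\|\dot y\|\le\|d\|$ almost everywhere (Brézis, 1973, Théorème 3.1). Comparing a discrete scheme with this curve is a classical idea (Kobayashi, 1975; Nochetto *et al.*, 2000). We use it to bound the progress terms $\Phi_k$.

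**Lemma 2** For both algorithms, all $j\le N$ and all $T\ge1$, the inequality

$$\sum_{k=j}^N\Phi_k\le9T^2\|d^j\|^2+\|d^j\|\sum_{k=j}^N\alpha_k\Big(\|\hat b^k\|+\frac CT\|a^k\|\Big)\tag{13}$$

holds with $\hat b^k=b^k+r^k$. Moreover,

$$\|a^N\|^2\le C'(N-j+1)\|a^j\|^2.\tag{14}$$

**Proof** Take the above curve with $y(t_j)=v^j$. Put $g=-\dot y$, so that $\|g\|\le\|d^j\|$. For $\tau\in[0,T]$ write $y_\tau=y(t+\tau)$ and $g_\tau=g(t+\tau)$, and define

$$\Lambda=B_t(y_\tau)-g_\tau\cdot(v-y_\tau)=(d-g_\tau)\cdot(v-y_\tau)+\rho\cdot(y_\tau-u^+).\tag{15}$$

By Eq.(9) and the monotonicity of $\mathcal A$, we have $\Lambda\ge[F(v)-g_\tau]\cdot(v-y_\tau)\ge0$. By Eq.(12),
$$\frac d{dt}\|u(t)-y_\tau\|^2=-\Psi-2\Lambda+g_\tau\cdot q.$$
At time $t_j$, the distance $\|u(t)-y_\tau\|$ is at most $3T\|d^j\|$. Integrate in $t$ and average over $\tau\in[0,T]$, denoting averages by bars. This gives

$$\sum_{k=j}^N\Phi_k\le9T^2\|d^j\|^2+\int_{t_j}^{t_{N+1}}\big[\bar g\cdot(b+r+m)-2\bar\Lambda\big]\,dt.\tag{16}$$

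The function $\bar g(t)=[y(t)-y(t+T)]/T$ is bounded by $\|d^j\|$ and has Lipschitz constant at most $2\|d^j\|/T$. Since $m$ has mean zero on the $k$th step, the integral of $\bar g\cdot m$ over that step is at most $C\|d^j\|\|a^k\|/T$. This proves Eq.(13).

With $T=1$ and $S=\sum_{k=j}^N\|a^k\|^2$, Eq.(13) gives $cS\le C\|a^j\|^2+C\|a^j\|\sqrt{(N-j+1)S}$. Eq.(14) follows. ∎

By Lemma 1, $\|b\|\le C(\varepsilon+\nu)\|a\|$. For accurate predictors and $\gamma$ near 2, the strength of Eq.(13) therefore depends on $r$. This is where the algorithms differ.

## PRELIMINARY ANALYSIS FOR ALGORITHM I

For Algorithm I, the vector $r$ can be removed from the right side of Eq.(13).

**Theorem 1** For Algorithm I, Eq.(13) also holds with $\hat b^k=b^k$.

**Proof** We continue the proof of Lemma 2. In Eq.(15), the term $(d-g_\tau)\cdot(v-y_\tau)$ is nonnegative by monotonicity. Moreover, $-\rho\in\mathcal N_\Omega(u^+)$, and the averaged curve $\bar y$ lies in $\Omega$. Hence, on the $k$th step,
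$$2\bar\Lambda\ge2\rho\cdot[\bar y(t)-u^+]\ge2\rho\cdot[\bar y(t)-\bar y(t+\alpha_k/2)]=2\rho\cdot\int_t^{t+\alpha_k/2}\bar g.$$
By the Lipschitz bound on $\bar g$, the last expression is at least $r\cdot\bar g(t)-C\|d^j\|\|a^k\|/T$. This cancels the term $\bar g\cdot r$ in Eq.(16). ∎

## PRELIMINARY ANALYSIS FOR ALGORITHM II

For Algorithm II, $-r$ need not be normal to $\Omega$ at $u^+$. We show instead that $r$ has relative size $O(\nu/\sqrt\varepsilon)$ on average.

**Theorem 2** There is an absolute constant $C_1$ such that, for Algorithm II and all $j\le N$,

$$\sum_{k=j}^N\|r^k\|^2\le C_1\frac{\nu^2}\varepsilon\sum_{k=j}^N\|a^k\|^2+C'\big(\|a^j\|^2+\|a^N\|^2\big).\tag{17}$$

**Proof** *Step 1: an averaging operator.* Let
$$\varphi(\tau)=\nu^2\max\Big\{0,\ \frac1{1+\tau}-\frac1{1+T}\Big\},\qquad\tau\ge0,$$
where $T=T(\nu)$ is chosen so that $\int_0^\infty\varphi=1$. On $L^2(\mathbb R;\mathbb R^n)$, with product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$, define
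$$(S_\tau f)(t)=f(t-\tau),\qquad\Pi=\int_0^T\varphi(\tau)S_\tau\,d\tau,\qquad\Sigma=\tfrac12(\Pi+\Pi^*).$$
We claim that

$$0\le\Sigma\le I,\qquad\|\Pi-\Sigma\|\le\pi\nu^2.\tag{18}$$

The Fourier multiplier of $\Sigma$ is $\int_0^\infty\varphi(\tau)\cos\omega\tau\,d\tau\le1$. It is nonnegative because the convex function $\varphi$ is a positive mixture of functions $(\tau_0-\tau)_+$. For $\omega>0$, the multiplier of $\Pi-\Sigma$ has modulus $|\int_0^\infty\varphi(\tau)\sin\omega\tau\,d\tau|$. By the alternating series estimate, this is at most $\int_0^{\pi/\omega}\varphi(\tau)\omega\tau\,d\tau\le\pi\nu^2$.

*Step 2: comparing the run with its shifts.* Let $l$ be the first index with $t_l\ge t_{N+1}+T$. Restrict $d,b,r,\rho,s,m,q$ to $[t_j,t_l)$ and extend them by zero. Put $E=\|a^j\|^2+\|a^N\|^2$. By Eq.(14), $\|d(t)\|^2\le C'E$ on $[t_j,t_j+T]\cup[t_{N+1},t_l)$, which bounds all boundary terms below. We write $\mathcal E$ for any quantity of the form $C\nu^2\|d\|_2^2+C'E$.

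Fix $\tau\in[0,T]$, and let a prime on a function denote evaluation at $t+\tau$. For $t\in[t_j,t_l-\tau)$ put
$$G=2B_t(v')+2B_{t+\tau}(v).$$
Eq.(9) and monotonicity give $G\ge0$. By Eq.(12),
$$G=-\frac d{dt}\|u-u'\|^2+s\cdot q'+s'\cdot q-\Psi-\Psi'.$$
Consequently,

$$0\le\int G\,dt\le\langle(S_\tau+S_\tau^*)s,q\rangle-2\sum_{k=j}^{l-1}\Phi_k+C'E\le C\|d\|_2^2+C'E.\tag{19}$$

Eq.(9) also gives $B_t(v')+d'\cdot(v'-v)\ge0$, that is, $G/2\ge\rho'\cdot[v-(u^+)']$. The vector in brackets differs from $u-u'=\int_0^\tau(S_\sigma s)'\,d\sigma$ by at most $C(\|d\|+\|d'\|)$. Thus Eq.(19) implies
$$\int_0^\tau\langle\rho,S_\sigma s\rangle\,d\sigma\le C\|d\|_2^2+C'E.$$
Integrate this against the positive measure $-d\varphi(\tau)$, whose mass is $\varphi(0)\le\nu^2$. We get $\langle\rho,\Pi s\rangle\le\mathcal E$, and then Eq.(18) gives

$$\langle\rho,\Sigma s\rangle\le\mathcal E.\tag{20}$$

The primitive of $m$ vanishes at each $t_k$, so its norm is at most $C\|d\|_2$. The convolution kernel of $\Sigma$ has total variation $\varphi(0)$. Hence $\|\Sigma m\|_2\le C\nu^2\|d\|_2$. Integrating Eq.(19) against $\varphi(\tau)\,d\tau$, we obtain

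$$\langle d,b\rangle+\langle\rho,r\rangle=\sum_{k=j}^{l-1}\Phi_k\le\langle\Sigma s,b+r\rangle+\mathcal E.\tag{21}$$

*Step 3: estimating $\rho$.* Since $s=d-\rho$, Eq.(21) reads
$$\langle\rho,r\rangle\le-\langle(I-\Sigma)d,b\rangle-\langle\Sigma\rho,b\rangle+\langle\Sigma s,r\rangle+\mathcal E.$$
Write $b=\varepsilon d+\zeta=\varepsilon s+\varepsilon\rho+\zeta$, where $\|\zeta\|_2\le8\nu\|d\|_2$. Eq.(18) and Lemma 1 give
$$\begin{aligned}-\langle(I-\Sigma)d,b\rangle&\le\langle(I-\Sigma)\zeta,\zeta\rangle/(4\varepsilon)\le16\nu^2\|d\|_2^2/\varepsilon,\\-\langle\Sigma\rho,b\rangle&\le-\varepsilon\langle\rho,\Sigma s\rangle+8\nu\|\rho\|_2\|d\|_2,\\\langle\Sigma s,r\rangle&\le\gamma\langle\rho,\Sigma s\rangle+C\nu\|\rho\|_2\|d\|_2.\end{aligned}$$
As $0\le\gamma-\varepsilon\le2$, Eq.(20) yields
$$\tfrac12\|\rho\|_2^2\le\langle\rho,r\rangle\le16\nu^2\|d\|_2^2/\varepsilon+C\nu\|\rho\|_2\|d\|_2+\mathcal E.$$
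Since $\varepsilon\le1$, it follows that $\|\rho\|_2^2\le C\nu^2\|d\|_2^2/\varepsilon+C'E$. To finish, note that $\sum_{k=j}^N\|r^k\|^2\le4\|\rho\|_2^2$ and $\|d\|_2^2\le2\sum_{k=j}^N\|a^k\|^2+C'E$. ∎

## MAIN THEORETICAL RESULT

One weighted summation turns Theorems 1 and 2 into convergence rates.

**Theorem 3** There is an absolute constant $C_2$ such that
$$p_{\rm I}\ge\frac1{4K-2},\qquad p_{\rm II}\ge\frac1{4(K+C_2Y)-2}.$$

**Proof** For Algorithm I put $K_*=K$ and $\hat b=b$. For Algorithm II put $K_*=K+C_2Y$ and $\hat b=b+r$, with $C_2$ determined below. Fix $0<\delta<1/(2K_*-1)$. Then $\delta<1$, and $\lambda=2\delta/(1+\delta)$ satisfies $\lambda K_*<1$.

Let $M$ be a large integer depending only on $\gamma,\nu,\delta$, and let $N\ge M$. Define
$$z_k=M+\sum_{i=k}^N\alpha_i^2\quad(0\le k\le N+1),\qquad w_k=z_{k+1}^{-\delta}\quad(-1\le k\le N).$$
The increments $\Delta_k=w_k-w_{k-1}$ satisfy $0\le\Delta_k\le16w_k/M$. For a sequence $x$ write $\|x\|_w^2=\sum_{k=0}^Nw_k\|x^k\|^2$. We claim that

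$$\|a\|_w^2\le Mw_{-1}R^2.\tag{22}$$

Since $w_N=M^{-\delta}$ and $w_{-1}\le(N/4)^{-\delta}$, this gives Eq.(5) with $p=\delta/2$. The indices $N<M$ are covered by Eq.(11). It therefore suffices to prove Eq.(22).

Suppose that it fails, so that $w_{-1}R^2<\|a\|_w^2/M$. Put $H_k=\sum_{j<k}\Delta_j\|d^j\|$. Let $f(z)=\delta z^{-\delta-1}\|d^k\|$ on $(z_{k+1},z_k]$ for $0\le k\le N$, and let $f=0$ elsewhere. Then $H_k=\int_{z_k}^\infty f$. Hardy's inequality (Hardy *et al.*, 1952, Theorem 330) is the middle step in
$$\sum_{k=0}^N\frac{\alpha_k^2H_k^2}{w_k}\le\int_0^\infty z^\delta\Big(\int_z^\infty f\Big)^2dz\le\Big(\frac2{1+\delta}\Big)^2\int_0^\infty z^{\delta+2}f^2\,dz\le\lambda^2\|a\|_w^2.$$

Take $T=M^{1/3}$ in Eq.(13), multiply by $\Delta_j$, and sum over $0\le j\le N$. By Eq.(11), the left side is at least $Q-w_{-1}R^2$, where $Q=c\|a\|_w^2+\|r\|_w^2>0$. On the right, the first term and the terms with $k=j$ contribute at most $CT^2\|a\|_w^2/M$. To the terms with $k>j$ we apply the Cauchy–Schwarz inequality and the last display. The result is

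$$Q\le\lambda\|\hat b\|_w\|a\|_w+CM^{-1/3}\|a\|_w^2.\tag{23}$$

We show next that $\|\hat b\|_w\|a\|_w\le K_*Q$. Lemma 1 gives $\|b\|_w\|a\|_w\le KQ$, which settles Algorithm I. For Algorithm II, summing Eq.(17) with the weights $\Delta_j$ gives
$$\|r\|_w^2\le\Big(C_1\frac{\nu^2}\varepsilon+\frac{C'}M\Big)\|a\|_w^2+C'w_N\|a^N\|^2.$$
For $N-M<j\le N$ we have $w_j\ge w_N/17$. Summing the lower bounds for $\|a^j\|^2$ from Eq.(14) over these $j$, we get $w_N\|a^N\|^2\le C'\|a\|_w^2/\log M$. Thus $\|r\|_w^2\le2C_1\nu^2\|a\|_w^2/\varepsilon$ for large $M$. Since $c\ge\varepsilon/2$,
$$\|r\|_w\|a\|_w\le\min\Big\{\frac{\sqrt{2C_1}\,\nu}{c\sqrt\varepsilon},\ \frac1{2\sqrt c}\Big\}Q\le C_2YQ$$
with an absolute constant $C_2$.

For both algorithms, Eq.(23) now gives $1-\lambda K_*\le CM^{-1/3}/c$. This is false for large $M$. ∎

The converse bounds are proved in the next section.

**Theorem 4** We have $p_{\rm I},p_{\rm II}\le\min\{1/2,\,2\varepsilon/\nu\}$ and $p_{\rm II}\le8/Y$. These bounds remain true if Eq.(5) is required only for polyhedral $\Omega$, Lipschitz $F$ (with no bound on the Lipschitz constant), and runs whose steps $0,\dots,N$ use the explicit predictor.

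**Theorem 5** For fixed $\beta$, $1\le\gamma<2$ and $0<\nu\le1/2$, Eq.(7) holds. Hence, up to absolute factors,
$$p_{\rm I}\asymp\frac1{1+X_{\rm I}},\qquad p_{\rm II}\asymp\frac1{1+X_{\rm II}}.$$
If $\gamma\to2$ and $\nu$ varies with $\gamma$, the limits are as in Table 1.

**Table 1 Limits of the exponents as $\gamma\to2$** ($x\ll y$ means $x/y\to0$)

| Tolerance | $p_{\rm I}$ | $p_{\rm II}$ |
|---|---|---|
| $\nu\ll(2-\gamma)^{3/2}$ | $1/2$ | $1/2$ |
| $(2-\gamma)^{3/2}\ll\nu\ll2-\gamma$ | $1/2$ | $0$ |
| $2-\gamma\ll\nu$ | $0$ | $0$ |

**Proof** Combine Theorems 3 and 4 with $K\le1+\frac52X_{\rm I}$. ∎

**Remark 1** From the same $u^k$, $v^k$ and $\xi^k$, the two algorithms have the same $a^k$. The one-step advantage of Algorithm II in (Tao, 2007) is therefore exactly that its $\|r^k\|$ is at least as large. Example 2 below uses this same vector to slow the last iterate.

**Remark 2** For $\nu=2-\gamma=10^{-4}$, Theorems 3 and 4 give $p_{\rm I}>0.14$ and $p_{\rm II}\le0.08$. Our constants do not separate the algorithms at $\gamma=1.8$. The separation also concerns only the last iterate: by Eq.(11), the smallest of the first $N$ residuals is $O(N^{-1/2})$ for both.

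## CONSTRUCTION DETAILS AND WORST-CASE EXAMPLES

We prescribe the iterates first and then interpolate an operator, as is done in performance estimation (Ryu *et al.*, 2020). The iterates follow a superposition of rotations. A small transverse displacement $n_k$ moves their mass to faster rotations, so that the residual grows while the distance to the solution decreases slowly.

The error $\xi^k$ can supply a displacement of relative size $\nu$. In Algorithm II, an outward normal at the predictor can supply one of relative size $\min\{\nu,\varepsilon\}/\sqrt\varepsilon$. Property (c) below makes this possible. Auxiliary letters from the preceding proofs are reused in this section.

**Lemma 3** Let $h,\kappa>0$ and $\eta=5\kappa/h<1$. For $N,L\ge1$ put
$$\ell(t)=[L^2+2h(N+1-t)]^{1/2},\qquad\sigma_k=\sqrt5\,\ell(k)^{\eta-1}.$$
There are vectors $x_0,\dots,x_{N+1}$, $y_0,\dots,y_N$ and $n_0,\dots,n_N$ in a Euclidean space such that $\|x_0\|=\ell(0)^\eta$ and, with $w_k=x_k-x_{k+1}$, the following hold for $0\le j,k\le N$.

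(a) $w_k\cdot y_j+w_j\cdot y_k=0$.

(b) $\|w_k\|=(1+o(1))\sigma_k$, $\ \|n_k\|^2\le(\frac45h^2+o(1))\sigma_k^2$, $\ n_k\cdot w_k=o(\sigma_k^2)$, and
$$x_k-y_k=(\tfrac12+\kappa)w_k+n_k+o(\sigma_k).$$

(c) $n_k\cdot(y_k-y)\ge-o(\sigma_k^2)$ for $y\in\{0,y_0,\dots,y_N\}$.

Here $o(\cdot)$ refers to $L\to\infty$ with $h,\kappa$ fixed, uniformly in $N,j,k$.

**Proof** We work in the complex space $L^2((0,\infty),\frac83\omega^3d\omega)$ with the real part of its inner product. At the end we pass to the real span of the vectors constructed. Implied constants depend only on $h,\kappa$. For ${\rm Re}\,Z>0$,

$$\int_0^\infty\tfrac83\,\omega^{3+j}e^{-2\omega Z}d\omega=\mu_jZ^{-4-j},\qquad(\mu_{-2},\dots,\mu_2)=(\tfrac23,\tfrac23,1,2,5).\tag{24}$$

For $0\le t\le N+1$ and $\ell=\ell(t)$, define the following functions of $\omega$:
$$U=\ell^{2+\eta}e^{-\omega[(1+i)\ell+it]},\qquad W=\frac h\ell\Big[1-i+\frac{i(2+\eta)}{\omega\ell}\Big]U,\qquad V=U-W,\qquad P=i\omega U.$$
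Since $\dot\ell=-h/\ell$, differentiation gives $\dot U=-i\omega V$. Put
$$n=W-\kappa P=\frac h\ell[1+i\psi(\omega\ell)]U,\qquad\psi(\omega)=\frac{2+\eta}\omega-1-\frac{\eta\omega}5.$$
By Eq.(24), $\psi$ is orthogonal to $\omega$ under the probability density $\frac83\omega^3e^{-2\omega}$. Its second moment is therefore at most that of $(2+\eta)/\omega-1$, which is $\frac23(2+\eta)^2-\frac43(2+\eta)+1\le3$. Hence

$$\|U\|=\ell^\eta,\quad\|P\|=\sqrt5\,\ell^{\eta-1},\quad n\cdot P=0,\quad\|n\|^2\le\tfrac45h^2\|P\|^2,\quad n\cdot U=h\ell^{2\eta-1}.\tag{25}$$

Set $x_k=U(k)$, $y_k=\int_k^{k+1}V\,dt$ and $n_k=n(k+\frac12)$. Then $w_k=i\omega y_k$, which gives (a).

For $j\ge-1$, the function $\ell^{-m}(\omega\ell)^jU$ has norm $O(\ell^{\eta-m})$. Its time derivative is a combination of such functions with $m$ increased by at least one and $j$ not decreased. Taylor expansion at $t=k+\frac12$ thus gives

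$$y_k=V+O(\sigma_k/L),\quad\tfrac12(x_k+x_{k+1})=U+O(\sigma_k/L),\quad w_k=P+O(\sigma_k/L).\tag{26}$$

Eqs.(25) and (26) prove (b), and also (c) for $y=0$. Since each $y_j$ is an average of values of $V$, the rest of (c) follows once we show that

$$n(t)\cdot[V(t)-V(t')]\ge-O(\ell(t)^{2\eta-3}),\qquad\forall t,t'\in[0,N+1].\tag{27}$$

Put $\lambda=\ell(t')/\ell$, $\tau=(t'-t)/\ell+\lambda-1$ and $Z=(1+\lambda+i\tau)/2$. Then $\tau=(1-\lambda)[\ell(1+\lambda)/(2h)-1]$, so $|\lambda-1|\le4h|\tau|/\ell$ when $L\ge4h$. By Eq.(24),
$$n(t)\cdot U(t')=h\ell^{2\eta-1}H_0(\lambda,\tau),\qquad n(t)\cdot W(t')=h^2\ell^{2\eta-2}H_1(\lambda,\tau),$$
where
$$H_0=\lambda^{2+\eta}\,{\rm Re}\big[(1+i)Z^{-4}-\tfrac23i(2+\eta)Z^{-3}+\tfrac25i\eta Z^{-5}\big].$$
The function $H_1$ is the real part of a fixed linear combination of $\lambda^{1+\eta}Z^{-m}$ $(m=3,4,5)$ and $\lambda^\eta Z^{-m}$ $(m=2,3,4)$. As $2|Z|\ge1+\lambda$ and $\eta<1$, $H_1$ is bounded, and $H_0\to0$ uniformly in $\lambda$ as $|\tau|\to\infty$.

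To estimate $H_0(1,\tau)$, write $\tau=2\tan\phi$ with $|\phi|<\pi/2$, and put $z=\cos^2\phi$. Then $Z^{-m}=e^{-im\phi}\cos^m\phi$, and the multiple-angle formulas give
$$1-H_0(1,\tau)=(1-z)\big[1+z+8z^3+zD(z)\sin\phi\cos\phi\big],$$
$$D(z)=8z-\tfrac43+\tfrac\eta5\big(32z^2+8z-\tfrac{10}3\big).$$
On $[0,1]$ we have $-2\le D(z)\le9.6z+6.4z^2$. Hence
$$\tfrac12z|D(z)|\le z+8z^3+4.8z^2(1-z)\le z+8z^3+\tfrac34,$$
and therefore $1-H_0(1,\tau)\ge(1-z)/4=\tau^2/(16+4\tau^2)$.

The left side of Eq.(27) equals $h\ell^{2\eta-2}$ times
$$\ell[1-H_0(\lambda,\tau)]-h[H_1(1,0)-H_1(\lambda,\tau)].$$
Fix $\tau_0$ such that $H_0\le1/2$ for $|\tau|\ge\tau_0$. In that range, this expression is positive for large $L$. For $|\tau|\le\tau_0$ we have $\lambda-1=O(|\tau|/\ell)$, and $H_0,H_1$ are smooth near $\lambda=1$. The expression is then at least
$$\frac{\ell\tau^2}{16+4\tau_0^2}-O(|\tau|)\ge-O(1/\ell).$$
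This proves Eq.(27). ∎

We use two choices of parameters, with $\bar\nu=\min\{\nu,\varepsilon\}$.

**Example 1** (both algorithms) Take $\chi=0$, $A_1=A_2=0$, $h=\nu/\gamma$ and $\bar p=2\varepsilon/\nu$.

**Example 2** (Algorithm II) Take $\chi=1$, $A_1=\bar\nu/(3\varepsilon)$, $A_2=\bar\nu/(3\gamma)$, $h=\sqrt{A_1A_2}$ and $\bar p=8/Y$.

**Proof of Theorem 4** The bound $1/2$ comes from the familiar planar rotation (Tao, 2007; Gu and Yang, 2020). Let $\Omega=\mathbb R^2$, let $N\ge\nu^{-2}$, and let $F$ be $N^{-1/2}$ times a quarter turn. The explicit predictor satisfies Eq.(2), and $\|e^k\|=N^{-1/2}\|u^k\|$. The algorithms coincide, and $a^k\cdot v^k=0$ gives $\|u^{k+1}\|^2\ge\|u^k\|^2-\|e^k\|^2$. Hence $\|e^N\|\ge\frac12N^{-1/2}\|u^0\|$.

It remains to prove the bound $\bar p$ in each example. We may assume that $\bar p<1/2$.

*Step 1: parameters.* Put
$$\Delta=2\gamma[A_2(A_1+2A_2)+\theta^2],\qquad\kappa=\frac\varepsilon{2\gamma}+\Delta.$$
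Fix $\theta>0$ so small that

$$\Delta^2+\tfrac45(1-\chi)h^2+4A_2^2+4\theta^2<\frac{\nu^2}{\gamma^2},\qquad\frac\eta2=\frac{5\kappa}{2h}<\bar p.\tag{28}$$

This is possible because both inequalities hold at $\theta=0$. In Example 1, the left sides are then $\frac45\nu^2/\gamma^2$ and $5\varepsilon/(4\nu)$. In Example 2, we have $\gamma(A_1+2A_2)\le(\gamma+2\bar\nu)/3\le5/6$, so $\Delta\le5A_2/3$ and $\kappa\le19\varepsilon/(18\gamma)$. The left sides are then at most $\frac{61}{81}\nu^2/\gamma^2$ and $95/(12Y)$.

*Step 2: the iterates.* Take the vectors of Lemma 3. Adjoin orthonormal vectors $f$, $g_0,\dots,g_N$ and $g_0',\dots,g_{N+1}'$, orthogonal to all of them. With numbers $\theta_k$ to be chosen, define
$$\begin{aligned}u^k&=x_k+(-1)^kA_1\sigma_kf+L^{-1}\sigma_kg_k'&&(0\le k\le N+1),\\v^k&=y_k+\theta_k\sigma_kg_k&&(0\le k\le N),\\\rho^k&=\chi n_k+(-1)^kA_2\sigma_kf+\theta\sigma_kg_k&&(0\le k\le N).\end{aligned}$$
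Put $s^k=(u^k-u^{k+1})/\gamma$, $d^k=s^k+\rho^k$, $e^k=u^k-v^k$ and $\xi^k=d^k-e^k$. Note that $2A_1/\gamma=A_1+A_2$, $\frac12+\kappa=\frac1\gamma+\Delta$ and $\sigma_{k+1}=(1+o(1))\sigma_k$. Lemma 3(b) gives
$$\begin{aligned}d^k&=w_k/\gamma+\chi n_k+(-1)^k(A_1+2A_2)\sigma_kf+\theta\sigma_kg_k+o(\sigma_k),\\\xi^k&=-\Delta w_k-(1-\chi)n_k+2(-1)^kA_2\sigma_kf+(\theta+\theta_k)\sigma_kg_k+o(\sigma_k).\end{aligned}$$
The remainders are orthogonal to $g_k$ and independent of $\theta_k$. By the choice of $\Delta$,
$$\xi^k\cdot d^k=[\theta(\theta_k-\theta)+o(1)]\sigma_k^2.$$
Choose $\theta_k=\theta+o(1)>0$ so that $\xi^k\cdot d^k=0$ exactly. Then Eq.(3) gives $\alpha_k=\gamma$, and
$$\|e^k\|\ge\|d^k\|\ge(1/\gamma-o(1))\sigma_k.$$
By Eq.(28), $0<\|\xi^k\|\le\nu\|e^k\|$ for large $L$.

Let $\tilde n_k=\rho^k-\frac12\theta\sigma_kg_k$. For $y=0$, and for $y=v^j$ with $j\ne k$, Lemma 3(c) gives

$$\tilde n_k\cdot(v^k-y)\ge(\tfrac12\theta^2-o(1))\sigma_k^2>0.\tag{29}$$

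Since $y_k-x_{k+1}=(\frac12-\kappa)w_k-n_k+o(\sigma_k)$ and $A_1A_2=\chi h^2$, we also have

$$\tilde n_k\cdot(v^k-u^{k+1})=-\chi\|n_k\|^2+(A_1A_2+\tfrac12\theta^2+o(1))\sigma_k^2>0.\tag{30}$$

Eq.(30) is the purpose of the alternating coordinate $f$. We now fix $L$, independently of $N$, so large that all these inequalities hold and $\|e^k\|\ge\sigma_k/3$.

*Step 3: the set and the operator.* Let
$$\Omega={\rm conv}\{0,u^0,\dots,u^{N+1},v^0,\dots,v^N\}.$$
For $0\le k\le N$, choose $\varphi_k\in{\rm span}\{g_j'\}$ with
$$\varphi_k\cdot u^{k+1}=0,\qquad\varphi_k\cdot u^k=-2,\qquad\varphi_k\cdot u^j=-1\ \text{ for all other }j.$$
Each $\varphi_k$ is orthogonal to every $v^j$. Testing on the points that generate $\Omega$ and using Eqs.(29) and (30), we see that for large $M$

$$\tilde n_k+M\varphi_k\in\mathcal N_\Omega(v^k),\qquad\varphi_k,\,-g_k\in\mathcal N_\Omega(u^{k+1}).\tag{31}$$

For $0\le k\le N$ prescribe
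$$F(0)=0,\qquad F(v^k)=s^k+\tfrac12\theta\sigma_kg_k-M\varphi_k,\qquad F(u^k)=F(v^k)-\xi^k.$$
We check that $[F(x)-F(y)]\cdot(x-y)>0$ for each pair of these points. Let $j\ne k$.

- For $(v^k,v^j)$ and $(v^k,0)$, Lemma 3(a) gives the values $\frac12\theta(\theta_k\sigma_k^2+\theta_j\sigma_j^2)$ and $\frac12\theta\theta_k\sigma_k^2$.
- For $(u^k,v^k)$, the value is $-\xi^k\cdot e^k=\|\xi^k\|^2$.
- For $(u^k,0)$, $(u^k,v^j)$ and $(u^k,u^j)$, the value is affine in $M$. The slopes are $2$, $\ 2+\varphi_j\cdot u^k$ and $4+\varphi_j\cdot u^k+\varphi_k\cdot u^j$, all at least 1.

All values are thus positive for large $M$. It follows that, for small $\lambda>0$, the map $I-\lambda F$ is nonexpansive on this finite set. By the theorem of Kirszbraun (1934), it has a nonexpansive extension $G$ to the whole space. Then $F=(I-G)/\lambda$ is monotone and Lipschitz, takes the prescribed values, and has $u^*=0$ as a solution of Eq.(1).

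*Step 4: the run.* We have
$$u^k-F(u^k)-v^k=\tilde n_k+M\varphi_k,\qquad u^k-\gamma F(v^k)-u^{k+1}=\gamma\big(M\varphi_k-\tfrac12\theta\sigma_kg_k\big).$$
By Eq.(31), $v^k$ is the explicit predictor and $u^{k+1}$ is the correction of Algorithm II. In Example 1 we also have $u^k-\gamma d^k-u^{k+1}=-\gamma\theta\sigma_kg_k$, so the same sequence is a run of Algorithm I.

Finally, $\|e^N\|\ge\sigma_N/3$, and $\sigma_N=\sqrt5\,(L^2+2h)^{(\eta-1)/2}$ does not depend on $N$. On the other hand, $\|u^0-u^*\|=O(N^{\eta/2})$. Hence Eq.(5) forces $p\le\eta/2<\bar p$. ∎

## CONCLUSION

For a fixed proximal parameter, $1\le\gamma<2$ and $0<\nu\le1/2$, we determined the dimension-free last-iterate exponents of Algorithms I and II up to absolute factors. The exponent of Algorithm II never exceeds a constant multiple of that of Algorithm I, and it can be smaller by an unbounded factor. As $\gamma\to2$, the critical tolerances have orders $2-\gamma$ and $(2-\gamma)^{3/2}$. The correction with the better one-step guarantee therefore needs the more accurate predictor.

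The exact exponents remain open, as does their order at moderate values such as $\gamma=1.8$. We also do not know whether the separation persists in a fixed dimension, or when $\beta F$ is required to be globally $\nu$-Lipschitz.
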